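\documentclass[reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\BFT}{\mathrm{BFT}}
\newcommand{\MIV}{\mathrm{MIV}}
\newcommand{\Z}{\mathrm{Z}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[Brouwer's theorem and Nash equilibrium without choice]{Brouwer's fixed
point theorem and Nash equilibrium in concave games without countable choice:
dimension two implies every finite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We work in constructive mathematics with Dedekind reals and without countable
choice. We prove that Brouwer's fixed point theorem for uniformly continuous
maps of the square implies the same theorem in every finite dimension.
Consequently, the existence of a Nash equilibrium in three-player concave games
on intervals implies its existence in all concave games with finitely many
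players, compact convex finite-dimensional strategy sets and uniformly
continuous payoffs. These statements are equivalent to a principle about one
variable: a uniformly continuous function $\psi\geq0$ on $[0,1]$ has a zero if
there is a sequence with $\psi(r_n)\leq2^{-n}$. Two sheaf models show that
dimension one does not imply dimension two, and that dimension two does not
imply the case of the Hilbert cube.
\end{abstract}

\maketitle

\section{Introduction}

Sperner's lemma gives approximate fixed points constructively \cite{da}, but
Brouwer's theorem itself has no constructive proof. Neither has Nash's theorem
\cite{nash}. Tanaka \cite{ta} approaches the latter, for finite games, under a
hypothesis which he calls sequential local non-constancy. His argument has two
devices. He moves the vertices of a partition to points where $f(p)\neq p$, and
he passes from a sequence of approximate fixed points to an exact one. The
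sequence is supplied by countable choice, which Bishop's mathematics \cite{bb}
accepts. This raises the question of what is needed for the passage to exact
solutions when we assume neither non-constancy nor choice, and whether the
answer depends on the dimension or on the number of players.

With countable choice, Brouwer's theorem in each dimension is equivalent to the
lesser limited principle of omniscience \cite{hen}. When functions are given by
sequences of rational data, the theorem is equivalent to weak K\"onig's lemma.
See Shioji and K.~Tanaka \cite{st} for classical reverse mathematics, Kawai
\cite{kawai} for constructive reverse mathematics, and Brattka, Le~Roux, Miller
and Pauly \cite{blmp} for Weihrauch reducibility in each dimension at least
two. In such settings one reduces dimension $m$ to dimension two by building a
binary tree from the rational data.

In mathematics without countable choice \cite{rich}, which can be interpreted
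in any topos with natural numbers, this method is not available. A function
need not have a sequence of rational data, and Sperner's lemma does not even
give us a \emph{sequence} of approximate fixed points. Bauer and Hanson
\cite{bh} have a topos in which Brouwer's theorem holds and countable choice
fails. They also show that the one-dimensional theorem gives each single real
number a sequence of rational approximations \cite[Theorem 5.13]{bh}. This is
the closest earlier result. It takes care of finitely many real numbers, whereas
a function involves infinitely many.

In this paper we prove, without countable choice, that Brouwer's theorem for
uniformly continuous maps in dimension two implies the same theorem in every
finite dimension. Both are equivalent to Tanaka's second device, stated for
functions on an interval and with no uniqueness hypothesis. They are also
equivalent to Nash's theorem for concave games with three players, and to Nash's
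theorem for concave games with any finite number of players
(Theorem~\ref{nash}; the games are specified in Definition~\ref{game}). We then
show that dimension one is strictly weaker and that the Hilbert cube is strictly
stronger (Theorem~\ref{sharp}). Thus the fixed point theorems for the cubes of
dimension $1,2,3,\dots,\infty$ have exactly three different strengths.

The proof makes a new use of Tanaka's first device, the points where
$f(p)\neq p$. At such a point the direction of $p-f(p)$ tells us how to round
one of $m$ given real numbers. By repeated rounding we can record a whole
sequence of approximate solutions in finitely many real numbers. The recording
can stop only by meeting an exact fixed point.\footnote{The rounding is a
version of the classical retraction of a cube onto its boundary by a map without
fixed points; compare Orevkov \cite{orevkov}. The idea that the absence of
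solutions enables one to make discrete choices was suggested by Miller's theorem
that the Turing degrees below a non-total continuous degree form a Scott ideal
\cite{miller}. We do not use that theorem, nor the results of \cite{ta}.}

Section~\ref{sround} contains the rounding lemma, and Section~\ref{sfix} the
reduction of dimension. Section~\ref{snash} treats games and gives two examples
which show that the reduction cannot be extended. The models used in the
examples are constructed in the Appendix.

\section{Rounding lemma}\label{sround}

We use intuitionistic higher-order logic. We may make finitely many choices,
and we may define functions by unique existence and by recursion. Real numbers
are located Dedekind cuts. Thus $x<y$ implies that $x<z$ or $z<y$, and
$x\leq y$ is the negation of $y<x$. In particular, an \emph{equation} or a
\emph{weak inequality} may be proved by distinguishing finitely many cases as in
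classical logic. Cauchy sequences converge, and a uniformly continuous real
function on an inhabited totally bounded set has a supremum and an infimum.

Let $I=[0,1]$. We write $|\cdot|$ for the maximum norm, $\mathbf 1$ for the
vector $(1,\dots,1)$, $x^+$ for $\max(x,0)$, and $\langle x\rangle$ for
$\min(x^+,1)$. Functions of one variable act on vectors coordinatewise. An
object is \emph{defined when $w>0$} if we have a description which determines
it uniquely under the assumption $w>0$.

\begin{lem}\label{prod}
Let $w\geq0$, and let a vector $y$ with $|y|\leq C$ be defined when $w>0$.
There is a unique vector, denoted by $wy$, which has norm at most $Cw$ and is
the usual product when $w>0$.
\end{lem}
\begin{proof}
Let $v_n=(w-2^{-n})^+y$ if $w>0$, and $v_n=0$ if $w<2^{-n}$. One of these cases
holds, and the two values agree if both hold. Since
$|v_{n+1}-v_n|\leq C2^{-n}$, the sequence converges, and its limit has the
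required properties. Uniqueness is checked by cases.
\end{proof}

\begin{defn}[Monotone intermediate value theorem]
$\MIV$ is the statement that every nondecreasing uniformly continuous
$F\colon I\to\mathbb R$ with $F(0)\leq0\leq F(1)$ has a zero.
\end{defn}

An affine change of variable extends $\MIV$ to other intervals. Part (3) of the
next lemma is essentially \cite[Theorem 5.13]{bh}. We include a proof because
we need it under the monotone hypothesis.

\begin{lem}\label{miv}
Assume $\MIV$.
\begin{enumerate}
\item Every real $x$ satisfies $x\geq0$ or $x\leq0$. Hence, if the minimum of
finitely many real numbers is $0$, one of them is $0$.
\item Let $w\geq0$, and let $y$ with $|y|\leq C$ be defined when $w>0$. There
is a vector $\tilde y$ with $|\tilde y|\leq C$ such that $w>0$ implies
$\tilde y=y$.
\item For each real $x$ there is a sequence of rationals $x_n$ with
$|x-x_n|\leq2^{-n}$.
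\end{enumerate}
\end{lem}
\begin{proof}
(1) The function $s\mapsto x+(s-1)^+-(-1-s)^+$ has a zero $s$ in
$[-1-|x|,1+|x|]$. If $s<1$, then $x\geq0$. If $s>-1$, then $x\leq0$.

(2) Let $\tilde y_k$ be a zero of $s\mapsto ws-(wy)_k$ in $[-C,C]$.

(3) We may assume $x\in I$. Take a point $u$ at which the Cantor function has
the value $x$. For each dyadic rational $q\in(0,1)$ the Cantor function equals
$q$ on a middle third $[a_q,b_q]$. These intervals are pairwise disjoint. Let
$c_q$ be the midpoint of $[a_q,b_q]$. Enumerate the numbers $q$ as
$q(1),q(2),\dots$, and put
\[
A=\sum_k2^{-k}\min(u-a_{q(k)},c_{q(k)}-u)^+,\qquad
B=\sum_k2^{-k}\min(u-c_{q(k)},b_{q(k)}-u)^+.
\]
These sums cannot both be positive. So $A=0$ or $B=0$ by (1).

If $A=0$, then for each $q$ exactly one of $u\leq a_q$ and $u\geq c_q$ holds,
because $u<c_q$ or $u>a_q$. If $B=0$, the same is true of $u\leq c_q$ and
$u\geq b_q$. In either case we obtain a function $q\mapsto\beta(q)\in\{0,1\}$
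such that $\beta(q)=0$ implies $x\leq q$, and $\beta(q)=1$ implies $x\geq q$.
Let $x_n$ be the largest $q=k2^{-n}\in(0,1)$ with $\beta(q)=1$, or $0$ if there
is none.
\end{proof}

Let $\Lambda(s)=\dist(s,2\mathbb Z)\in I$. For $\kappa=0,1$ let $\nu_\kappa$ be
the continuous staircase function such that
\[
\nu_\kappa(s)=n\quad\text{if } |s-n|\leq\tfrac23\text{ and } n\equiv\kappa
\pmod 2,
\]
and $\nu_\kappa$ is linear between these steps. Then
$|\nu_\kappa(s)-s|\leq\frac23$ for all $s$.

Fix $m\geq1$ and a uniformly continuous map $f\colon I^m\to I^m$. In looking
for a fixed point we may assume
\begin{equation}\label{inner}
f(I^m)\subset[\tfrac13,\tfrac23]^m.
\end{equation}
Indeed, a fixed point $x$ of
$x\mapsto(\mathbf 1+f(\langle3x-\mathbf 1\rangle))/3$ gives the fixed point
$3x-\mathbf 1$ of $f$. Put
\[
\varphi(x)=\inf_{y\in I^m}\bigl(|y-f(y)|+|x-y|\bigr).
\]
This function is $1$-Lipschitz and satisfies
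$0\leq\varphi(x)\leq|x-f(x)|\leq1$. By continuity of $f$, its zeros are the
fixed points of $f$. The approximate fixed point theorem \cite{da} says that
$\inf\varphi=0$. Its proof by Sperner's lemma makes only finitely many choices
for each degree of accuracy.

Let $D=2m-1$, and let $S_1,\dots,S_L$ be the $m$-element subsets of
$\{1,\dots,D\}$. Identify each of them with $\{1,\dots,m\}$ in increasing
order.

\begin{defn}[Moves and runs]
Let $a\in\mathbb R^D$, let $S$ be one of these subsets, and let
$e\in[-1,1]^S$. The \emph{move} on $S$ with direction $e$ replaces $a_k$, for
each $k\in S$, by
\[
a_k'=a_k+(-e_k)^+\bigl(\nu_0(a_k)-a_k\bigr)+e_k^+\bigl(\nu_1(a_k)-a_k\bigr).
\]
Its \emph{test point} is $h=(\Lambda(a_k))_{k\in S}\in I^m$. The move is
\emph{proper} if
\[
\varphi(h)>0\quad\text{and}\quad e=\frac{h-f(h)}{|h-f(h)|}.
\]
A \emph{run} from $a$ consists of successive moves on $S_1,\dots,S_L$. It is
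proper if all its moves are proper. We call $a$ \emph{regular} if there is a
proper run from $a$. This run is then unique, and its end point is denoted by
$a^*$.
\end{defn}

Every run ends within distance $L$ of its starting point. Define
\[
R(a)=2\max_{1\leq l\leq L}\ \min_{k\in S_l}\ \dist(a_k,\mathbb Z).
\]
This is twice the median of the $D$ numbers $\dist(a_k,\mathbb Z)$. The
function $R$ is $2$-Lipschitz, takes rational values at rational points, and
does not depend on $f$.

\begin{lem}[Rounding lemma]\label{round}
\leavevmode
\begin{enumerate}
\item There is a function $t\colon\mathbb R^D\to I$ such that $a$ is regular if
and only if $t(a)>0$. Moreover, $a$ is regular if and only if $\Lambda(a)$ is.
\item If $a$ is regular and $y\in I$, then $R(a^*+\frac y2\mathbf 1)=y$.
\item Assume $\MIV$. If $t(a)=0$ for some $a$, then $f$ has a fixed point.
\end{enumerate}
\end{lem}
\begin{proof}
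(1) Let $t_0=1$. Suppose that $t_{l-1}>0$ if and only if the first $l-1$ moves
can be made properly. The test point $h_l$ of the next move is then defined
when $t_{l-1}>0$. Put $t_l=t_{l-1}\varphi(h_l)$ by Lemma~\ref{prod}, and
finally $t(a)=t_L$.

Consider a proper move. If $e_k<0$, then $h_k<\frac23$ by \eqref{inner}, and
$\nu_0(a_k)$ is the even integer nearest to $a_k$. If $e_k>0$, then
$h_k>\frac13$, and $\nu_1(a_k)$ is the nearest odd integer. Therefore
\[
\Lambda(a_k')=(1-|e_k|)h_k+e_k^+\qquad(k\in S).
\]
So $\Lambda(a')$ depends only on $\Lambda(a)$. Since
$\Lambda\circ\Lambda=\Lambda$, proper moves starting from $a$ and from
$\Lambda(a)$ meet the same test points.

(2) The assertion is an equation, so we may argue by cases. A proper move on
$S$ has $|e_k|=1$ for some $k\in S$, and it makes that coordinate an integer.
It does not change a coordinate which is already an integer: if $a_k$ is even
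and $k\in S$, then $e_k\leq0$ and $\nu_0(a_k)=a_k$, and the odd case is
symmetric. Thus every $S_l$ contains an index at which $a^*$ is an integer. At
most $m-1$ coordinates of $a^*$ are not integers, and so at least $m$ of the
$2m-1$ numbers $\dist(a_k^*+y/2,\mathbb Z)$ equal $y/2$. Their median is $y/2$.

(3) Construct a run from $a$ as follows. At each test point $h$, use
Lemma~\ref{miv}(2) to choose a direction which is the proper one if
$\varphi(h)>0$. If $\varphi$ were positive at all $L$ test points, $a$ would be
regular. Hence the minimum of these $L$ values is $0$. By Lemma~\ref{miv}(1),
one of the test points is a fixed point.
\end{proof}

\section{Fixed points in every finite dimension}\label{sfix}

\begin{defn}[Brouwer's theorem]
$\BFT_m$ is the statement that every uniformly continuous map $I^m\to I^m$ has
a fixed point. $\BFT_\infty$ is the same statement for the Hilbert cube
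$I^{\mathbb N}$ with the metric $\sum_i2^{-i}|s_i-s_i'|$.
\end{defn}

\begin{defn}[Zero principle]
$\Z_k$ is the following statement. If $\psi\colon I^k\to[0,\infty)$ is
uniformly continuous and there is a sequence $(r_n)_{n\geq0}$ in $I^k$ with
$\psi(r_n)\leq2^{-n}$, then $\psi$ has a zero.
\end{defn}

A cube is a retract of every cube of larger dimension, so Brouwer's theorem in
one dimension implies it in all smaller dimensions. Given a sequence $(r_n)$ in
a cube, we write $r(\tau)$, $\tau\geq0$, for the piecewise linear path with
$r(n)=r_n$.

We need two lemmas. The second part of the first one uses the set
$(A\times I)\cup(I\times A)$ which underlies the examples of Orevkov
\cite{orevkov} and Baigger \cite{baigger}; see \cite[Section 1]{blmp}.

\begin{lem}\label{easy}
\leavevmode
\begin{enumerate}
\item Each of $\BFT_1$ and $\Z_1$ implies $\MIV$.
\item $\BFT_{2k}$ implies $\Z_k$.
\end{enumerate}
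\end{lem}
\begin{proof}
(1) Let $F$ be as in $\MIV$. A fixed point of $x\mapsto\langle x-F(x)\rangle$
is a zero of $F$, since $F(x)>0$ would force $x=0$ and $F(x)<0$ would force
$x=1$.

Next put $F_n(x)=F(x)+2^{-n}x$. For rationals $q<q'$ in $I$ we have
$F_n(q)<F_n(q')$, and so $F_n(q)<0$ or $F_n(q')>0$. The signs of $F_n$ at the
rationals therefore define a Dedekind cut $r_n\in I$, and $F_n(r_n)=0$ by
continuity. Since $|F(r_n)|\leq2^{-n}$, we can apply $\Z_1$ to $|F|$.

(2) We may assume $\psi\leq1$. For $x,y\in I^k$ and $\tau\geq1$ put
\[
\Psi(x,y)=\min(\psi(x),\psi(y)),\qquad
P(\tau)=\bigl(r(\nu_0(\tau)),r(\nu_1(\tau))\bigr).
\]
There is an integer $n$ with $|n-\tau|\leq\frac23$, and $r_n$ is one of the two
components of $P(\tau)$. Hence $\Psi(P(\tau))\leq2^{2/3-\tau}$. When
$\Psi(p)>0$, let $\tau(p)=1-\log_2\Psi(p)$. Then
$\Psi(P(\tau(p)))<\Psi(p)$. By Lemma~\ref{prod} we can define
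\[
G(p)=p+\Psi(p)\bigl(P(\tau(p))-p\bigr)
\]
for all $p\in I^{2k}$. This map takes values in $I^{2k}$. It is uniformly
continuous, because $|G(p)-p|\leq\Psi(p)$ and $G$ is uniformly continuous on
$\{\Psi\geq\varepsilon\}$ for each $\varepsilon>0$.

Let $G(p)=p$. If $\Psi(p)>0$, then $P(\tau(p))=p$, which is impossible. Thus
$\Psi(p)=0$. By part (1) and Lemma~\ref{miv}(1), one of the two components of
$p$ is a zero of $\psi$.
\end{proof}

Keep the map $f$ of Section~\ref{sround}. Let $d=m(L+1)$, and regard a point of
$I^d$ as a list $(x^0,\dots,x^L)$ of points of $I^m$. Put
\[
\Phi(x^0,\dots,x^L)=\min_l\varphi(x^l).
\]
This is a $1$-Lipschitz function from $I^d$ to $I$.

We shall twice use the following observation. Fix rational approximations to
the finitely many coordinates of a vector $z\in\mathbb R^D$, by
Lemma~\ref{miv}(3). Then a definite rule gives, for all positive rationals
$\lambda$ and $\varepsilon$, a rational within $\varepsilon$ of $R(\lambda z)$.
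We say that this rational is \emph{read from $z$}. No further choice is
involved.

\begin{lem}\label{seq}
Assume $\MIV$. There is a sequence $(r_n)_{n\geq0}$ in $I^d$ with
$\Phi(r_n)\leq2^{-n}$.
\end{lem}
\begin{proof}
Let $(q_i)$ list every rational point of $I^m$ infinitely often. Put
\[
\theta_i=2^{-i},\qquad\delta_0=1,\qquad
\delta_{i+1}=\frac{\delta_i\theta_i}{8(L+1)}.
\]
We define $g_i\in\mathbb R^D$ recursively, starting with $g_0=0$. Make the run
from $g_i/\delta_i$ in which the direction at each test point $h$ is
\[
\frac{h-f(h)}{\max(|h-f(h)|,\theta_i)}.
\]
Let $a_i$ be its end point. Let $x_i\in I^d$ be the list consisting of $q_i$
and the $L$ test points. Put
\[
y_i=\Phi(x_i),\qquad g_{i+1}=\delta_i\bigl(a_i+\tfrac12y_i\mathbf 1\bigr).
\]
Since $|g_{i+1}-g_i|\leq(L+1)\delta_i$, the sequence converges to a point $z$,
and
\[
|z-g_{i+1}|\leq2(L+1)\delta_{i+1}=\delta_i\theta_i/4.
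\]
Read from $z$ a rational $c_i$ within $\theta_i/2$ of $R(z/\delta_i)$. Then
$c_i$ is within $\theta_i$ of $R(g_{i+1}/\delta_i)$. If $y_i>\theta_i$, the run
is proper. So Lemma~\ref{round}(2) gives
\begin{equation}\label{gap}
y_i>\theta_i\ \Longrightarrow\ |c_i-y_i|\leq\theta_i.
\end{equation}

We now define a rational $b_i$. If $c_i\leq3\theta_i$, then
$y_i\leq4\theta_i$ by \eqref{gap}, and we put $b_i=4\theta_i$. Suppose that
$c_i>3\theta_i$. We have $y_i>\theta_i$ or $y_i<2\theta_i$, and by \eqref{gap}
these alternatives exclude each other. Put $b_i=c_i+\theta_i$ in the first case
and $b_i=2\theta_i$ in the second. Thus $b_i$ is uniquely determined, and
\[
y_i\leq b_i\leq y_i+4\theta_i\leq\varphi(q_i)+4\theta_i.
\]
Since $\inf\varphi=0$, for each $n$ there is an $i$ with $b_i\leq2^{-n}$. This
condition is decidable. Let $r_n=x_i$ for the least such $i$.
\end{proof}

The terms of this sequence are still real vectors of large dimension. To apply
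a principle about one variable we shall replace them by rational vectors, for
as long as we do not meet a fixed point.

\begin{thm}\label{main}
Without countable choice, $\Z_1$ implies $\BFT_m$ for every positive integer
$m$. In particular, $\BFT_2$ implies $\BFT_m$ for every positive integer $m$.
\end{thm}
\begin{proof}
The second assertion follows from the first and Lemma~\ref{easy}(2). Assume
$\Z_1$. Then $\MIV$ holds. Let $f$ satisfy \eqref{inner}, and fix a sequence
$(r_n)$ as in Lemma~\ref{seq}. The proof has five steps.

\begin{enumerate}
\item \emph{A process which records the sequence.}
A \emph{state} consists of a number $\sigma\in(0,1]$ and a vector $g$ made up
of blocks
\[
g^{\kappa j}\in\mathbb R^D,\qquad\kappa\in\{0,1\},\quad 0\leq j\leq2d.
\]
Let $\eta=1/(3600(L+1))$. Given a state, put
\[
\tau=-\log_2\sigma,\qquad\delta^\kappa=4^{-\nu_\kappa(\tau)},\qquad
\sigma'=\eta\,\sigma^2\min_{\kappa,j}t(g^{\kappa j}/\delta^\kappa).
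\]
Here $\kappa$ is an index on $\delta$. Since $4^{2/3}<3$, we have
$\sigma^2/3\leq\delta^\kappa\leq3\sigma^2$.

The state has a successor when $\sigma'>0$, that is, when all the vectors
$g^{\kappa j}/\delta^\kappa$ are regular. In that case let
$\tau'=-\log_2\sigma'$, so that $\tau'>\tau+12$, and let
\[
(y_0,\dots,y_{2d})=\bigl(\sigma',\ r(\nu_0(\tau')),\ r(\nu_1(\tau'))\bigr)
\in I^{2d+1}.
\]
The successor is $(\sigma',g')$, where
\[
(g')^{\kappa j}=\delta^\kappa\Bigl((g^{\kappa j}/\delta^\kappa)^*
+\tfrac12y_j\mathbf 1\Bigr).
\]
We say that the numbers $y_j$ are \emph{recorded} in this transition.

Start with $\sigma_0=1$ and $g_0=0$. We say that \emph{stage $i$ is reached} if
we can pass to the successor $i$ times. The state $(\sigma_i,g_i)$ and the
numbers $\tau_i$, $\delta_i^\kappa$ and $\sigma_{i+1}=\sigma_i'$ are then
uniquely determined. Stage $i+1$ is reached if and only if stage $i$ is reached
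and $\sigma_{i+1}>0$. By Lemma~\ref{prod}, the recursion $w_0=1$,
$w_{i+1}=w_i\sigma_{i+1}$ defines a sequence in $I$ such that $w_i>0$ if and
only if stage $i$ is reached.

\item \emph{One vector which contains all the records.}
Put $\rho_i=6(L+1)\sigma_i^2$. If stage $i+1$ is reached, then
$|g_{i+1}-g_i|\leq\rho_i/2$ and $\rho_{i+1}\leq\rho_i/2$. So the cubes with
centre $g_i$ and radius $\rho_i$ are nested. We claim that there is a vector
$z$ such that
\begin{equation}\label{z}
|z-g_i|\leq\rho_i\quad\text{whenever stage $i$ is reached.}
\end{equation}

Consider one coordinate, and let $J_i$ be the projection of the $i$th cube to
this coordinate. For $s\in J_0$ let $F_i(s)$ be $s$ minus the point of $J_i$
nearest to $s$. It is defined when $w_i>0$, and $|F_i(s)|\leq2\rho_0$. The
function
\[
F(s)=\sum_{i\geq0}2^{-i}w_iF_i(s)
\]
is nondecreasing and Lipschitz, and $F(-\rho_0)\leq0\leq F(\rho_0)$. By $\MIV$
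it has a zero $s$. Suppose that stage $i$ is reached and $F_i(s)>0$. Since the
intervals are nested, no term of the series is negative. Then $F(s)>0$, a
contradiction. In the same way $F_i(s)<0$ is impossible, so $s\in J_i$.
Treating the finitely many coordinates in turn, we obtain \eqref{z}.

Suppose now that stage $i+1$ is reached, and that $n$ is an integer with
$|n-\tau_i|\leq\frac23$. Let $\kappa$ be the parity of $n$. Then
$\delta_i^\kappa=4^{-n}$ exactly. By Lemma~\ref{round}(2) and \eqref{z}, the
numbers recorded between stages $i$ and $i+1$ satisfy
\begin{equation}\label{read}
|R(4^nz^{\kappa j})-y_j|\leq2\cdot4^n\rho_{i+1}
\leq\frac{36(L+1)\sigma_{i+1}^2}{\sigma_i^2}\leq\frac{\sigma_{i+1}}{100}.
\end{equation}
Fix rational approximations to the coordinates of $z$.

\item \emph{A decidable set which marks the stages reached.}
We construct a decidable set of natural numbers, called \emph{marks} and
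numbered $n_0<n_1<\cdots$, with the following property:
\begin{quote}
The mark $n_i$ exists if and only if stage $i$ is reached, and then
$|n_i-\tau_i|\leq\frac23$.
\end{quote}
Let $n_0=0$, and examine $n=1,2,\dots$ in turn. Let $n_i$ be the last mark
before $n$, and let $\kappa$ be its parity. By induction, stage $i$ is reached
and $|n_i-\tau_i|\leq\frac23$. Read from $z$ a rational $c_n$ with
\[
|c_n-R(4^{n_i}z^{\kappa0})|\leq2^{-n}/100.
\]
Call $n$ a \emph{candidate} if $\frac23\leq2^nc_n\leq\frac32$. This is
decidable.

Suppose for the moment that $\sigma_{i+1}>0$, and put
$\xi=2^n\sigma_{i+1}=2^{n-\tau_{i+1}}$. Since $y_0=\sigma_{i+1}$, inequality
\eqref{read} gives
\[
|2^nc_n-\xi|\leq(1+\xi)/100.
\]
This has two consequences.
\begin{enumerate}
\item If $n$ is a candidate, then $0.65\leq\xi\leq1.53$. Since
$2^{-2/3}<0.65$ and $1.53<2^{2/3}$, we get $|n-\tau_{i+1}|\leq\frac23$.
\item If $0.7\leq\xi\leq1.45$, then $n$ is a candidate. Some integer $n$
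satisfies these bounds, because $1.45>2\cdot0.7$. It exceeds $n_i$, because
$\tau_{i+1}>\tau_i+12$.
\end{enumerate}

Now drop the supposition. If $n$ is a candidate, we can \emph{decide} whether
$\sigma_{i+1}>0$. Indeed, $\sigma_{i+1}>0$ or $2^n\sigma_{i+1}<\frac12$, and in
the latter case (a) shows that $\sigma_{i+1}=0$. We declare $n$ to be the mark
$n_{i+1}$ if and only if $n$ is a candidate and $\sigma_{i+1}>0$. This
condition is decidable, so the recursion makes no choices. By (a), a new mark
satisfies the required estimate. By (b), a new mark appears whenever stage
$i+1$ is reached.

\item \emph{Application of $\Z_1$.}
Let $n=n_{i+1}$ be a mark, with parity $\kappa'$. Then
$\nu_{\kappa'}(\tau_{i+1})=n$. So the coordinates of $r_n$ are recorded between
stages $i$ and $i+1$, at positions $j$ determined by $\kappa'$. Apply
\eqref{read} with the integer $n_i$, and note that
$\sigma_{i+1}/100\leq2^{-n}/50$. By reading from $z$ and rounding we obtain, by
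a definite rule, a point $p_n\in I^d$ with dyadic coordinates and
$|p_n-r_n|\leq2^{-n}$. Put also $p_0=0$. Then
\[
\Phi(p_n)\leq2^{1-n}\quad\text{for every mark } n.
\]

Let $\gamma\colon I\to I^d$ be Schoenberg's curve \cite{sch}, whose coordinates
are
\[
\gamma_k(s)=\sum_{l\geq0}2^{-l-1}\bigl\langle3\Lambda(3^{ld+k}s)-1\bigr\rangle,
\qquad0\leq k<d.
\]
It is uniformly continuous. If $s=\sum_l2\beta_l3^{-l-1}$ with
$\beta_l\in\{0,1\}$, then $\langle3\Lambda(3^ls)-1\rangle=\beta_l$. So by
interleaving binary digits we assign to each dyadic point $p\in I^d$ a definite
$s(p)\in I$ with $\gamma(s(p))=p$. Define
\[
\psi(s)=\sum_{n\text{ a mark}}2^{-n}\bigl(\Phi(\gamma(s))-2^{1-n}\bigr)^+.
\]
This is a uniformly continuous function on $I$.

For $k\geq0$ let $s_k=s(p_n)$, where $n$ is the last mark not exceeding $k$. At
$s_k$ the terms belonging to all marks up to $k$ vanish. Hence
$\psi(s_k)\leq2^{-k}$. By $\Z_1$ the function $\psi$ has a zero $s$. The point
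$p=\gamma(s)$ satisfies
\begin{equation}\label{p}
\Phi(p)\leq2^{1-n}\quad\text{for every mark } n.
\end{equation}

\item \emph{The fixed point.}
Let $w=\Phi(p)$. When $w>0$, the set of marks is bounded by \eqref{p}. Being
decidable, it then has a greatest element $n_i$. Thus stage $i$ is reached and
stage $i+1$ is not. By Lemma~\ref{round}(1), the vectors
\[
b^{\kappa j}=\Lambda(g_i^{\kappa j}/\delta_i^\kappa)\in I^D
\]
are not all regular.

These vectors are bounded and defined when $w>0$. Lemma~\ref{miv}(2) gives
vectors $\tilde b^{\kappa j}$ which equal them if $w>0$. The numbers $w$ and
$t(\tilde b^{\kappa j})$ cannot all be positive. By Lemma~\ref{miv}(1), one of
them is $0$.

If $w=0$, then one member of the list $p$ is a fixed point of $f$, again by
Lemma~\ref{miv}(1). If $t(\tilde b^{\kappa j})=0$, then $f$ has a fixed point
by Lemma~\ref{round}(3).\qedhere
\end{enumerate}
\end{proof}

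\section{Nash equilibrium in strategic game}\label{snash}

\begin{defn}[Concave game]\label{game}
A \emph{concave game} has finitely many players. The strategy set
$K_i\subset\mathbb R^{k_i}$ of player $i$ is inhabited, convex and totally
bounded, and contains every point at distance $0$ from it. The payoff function
$\pi_i$ is uniformly continuous on $K=\prod_iK_i$ and concave in the strategy
of player $i$. A \emph{Nash equilibrium} is a point $x\in K$ such that
$\pi_i(s,x_{-i})\leq\pi_i(x)$ for all $i$ and all $s\in K_i$.
\end{defn}

The mixed extension of a finite strategic game is an example. We assume no
condition of non-constancy or uniqueness.

\begin{thm}\label{nash}
Without countable choice, the following statements are equivalent.
\begin{enumerate}
\item Every concave game with three players, each with strategy set $I$, has a
Nash equilibrium.
\item $\BFT_2$.
\item $\Z_1$.
\item $\BFT_m$ holds for every positive integer $m$.
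\item Every concave game has a Nash equilibrium.
\item $\Z_k$ holds for every positive integer $k$.
\end{enumerate}
\end{thm}
\begin{proof}
Lemma~\ref{easy} gives (2)$\Rightarrow$(3) and (4)$\Rightarrow$(6), and
Theorem~\ref{main} gives (3)$\Rightarrow$(4). Statement (1) is a special case
of (5), and (3) is a special case of (6). Two implications remain.

(1)$\Rightarrow$(2). Let $f=(f_1,f_2)$ be a uniformly continuous map of $I^2$
to itself. Three players choose $x,y,z\in I$ and receive
\[
-\bigl(x-f_1(\langle2z-y\rangle,y)\bigr)^2,\qquad
-\bigl(y-f_2(x,\langle2z-x\rangle)\bigr)^2,\qquad
-\Bigl(z-\frac{x+y}2\Bigr)^2.
\]
This game is concave, and each player can obtain $0$ whatever the others do. In
an equilibrium, therefore, $2z=x+y$ and $(x,y)=f(x,y)$.

(4)$\Rightarrow$(5). We use the map of Geanakoplos \cite{gea}. Let $\|\cdot\|$
be the Euclidean norm. For $x\in K$ consider the function
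\[
v(s)=\pi_i(s,x_{-i})-\|s-x_i\|^2\qquad(s\in K_i).
\]
It satisfies
\[
v\Bigl(\frac{s+s'}2\Bigr)\geq\frac{v(s)+v(s')}2+\frac{\|s-s'\|^2}4.
\]
So the nested inhabited sets $\{v>\sup v-\varepsilon\}$ have diameter at most
$2\sqrt\varepsilon$. They define a Dedekind cut in each coordinate, and hence a
point $\beta_i(x)\in K_i$, which is the unique maximizer of $v$. The same
estimate shows that $\beta=(\beta_i)\colon K\to K$ is uniformly continuous.

Applied to $-\|s-x\|^2$, this argument gives a uniformly continuous nearest
point retraction from a cube containing $K$ onto $K$. Thus (4) gives a point
$x$ with $\beta(x)=x$. For $s\in K_i$ and $0<\lambda\leq1$, concavity and
maximality imply
\[
\lambda\bigl(\pi_i(s,x_{-i})-\pi_i(x)\bigr)
\leq\pi_i\bigl(x_i+\lambda(s-x_i),x_{-i}\bigr)-\pi_i(x)
\leq\lambda^2\|s-x_i\|^2.
\]
Dividing by $\lambda$ and letting $\lambda\to0$, we see that $x$ is a Nash
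equilibrium.
\end{proof}

From now on we reason classically about models of the constructive theory. Let
$X$ be a compact metrizable space. An \emph{$m$-tower} over $X$ is a space
\[
Y=\{(x,y_1,\dots,y_k)\in X\times(I^m)^k:\
G_l(x,y_1,\dots,y_l)=y_l\text{ for } 1\leq l\leq k\},
\]
where $k\geq0$ and the maps $G_l\colon X\times(I^m)^l\to I^m$ are continuous.
One finds a point of $Y$ over $x$ by solving $k$ successive fixed point problems
of dimension $m$. In particular, $Y\to X$ is onto.

\begin{lem}\label{model}
For $m=1,2$ there is a topos $\mathcal E_m$ of sheaves on the compact
metrizable spaces with the following properties.
\begin{enumerate}
\item The Dedekind reals are the sheaf of continuous real functions, with
pointwise operations and order. If $K$ is a finite-dimensional cube or the
Hilbert cube, the functions $K\to\mathbb R$ over $X$ are the continuous
functions $X\times K\to\mathbb R$. They are uniformly continuous in the topos.
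\item $\BFT_m$ is valid in $\mathcal E_m$.
\item Let $H\colon X\times K\to\mathbb R$ be continuous, with $K$ as in
\textup{(1)}. Suppose that $X$ forces the existence of a zero of $H$. Then there
are an $m$-tower $Y\subset X\times I^N$ and finitely many continuous maps
$s^j\colon X\times I^N\to K$ such that, for each $(x,y)\in Y$, we have
$H(x,s^j(x,y))=0$ for some $j$.
\end{enumerate}
\end{lem}
\begin{proof}
The construction is given in Appendix~\ref{app}.
\end{proof}

Theorem~\ref{main} is valid in $\mathcal E_2$. Taking $H(x,s)=|f(x,s)-s|$, we
obtain a consequence in classical topology.

\begin{cor}
Let $X$ be compact and metrizable, let $m$ be a positive integer, and let
$f\colon X\times I^m\to I^m$ be continuous. There are a $2$-tower $Y$ over $X$
and finitely many continuous maps $s^j\colon Y\to I^m$ such that, for every
$(x,y)\in Y$, one of the points $s^j(x,y)$ is a fixed point of $f(x,\cdot)$.
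\end{cor}

Finally we give the two examples.

\begin{thm}\label{sharp}
In intuitionistic higher-order logic without countable choice:
\begin{enumerate}
\item $\BFT_1$ does not imply $\BFT_2$.
\item $\BFT_2$ does not imply $\BFT_\infty$. Nor does it imply the existence of
a Nash equilibrium in games with countably many players, strategy sets $I$ and
concave quadratic payoffs.
\end{enumerate}
\end{thm}
\begin{proof}
(1) We adapt the usual argument from computability; compare \cite{blmp}. Let
$X$ be the compact space of infinite binary trees. For $T\in X$ let $C_n(T)$ be
the union of the intervals in the $n$th step of the construction of the Cantor
set which correspond to nodes of $T$. Put
\[
H(T,s)=\sum_{n\geq1}2^{-n}\dist(s,C_n(T)),\qquad r_n(T)=\min C_n(T).
\]
These functions are continuous, and $H(T,r_n(T))\leq2^{-n}$.

Suppose that $\BFT_2$ is valid in $\mathcal E_1$. Then so is $\Z_1$, and
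Lemma~\ref{model}(3) gives a $1$-tower and maps $s^j$. The finitely many
continuous maps $G_l$ and $s^j$ are computable from a single oracle $\alpha$.
By Kleene's construction there is an $\alpha$-computable $T\in X$ with no
$\alpha$-computable path.

Every $\alpha$-computable map $I\to I$ has an $\alpha$-computable fixed point,
because bisection finds one unless there is a rational one. Hence the tower has
an $\alpha$-computable point $(T,y)$. Some $s^j(T,y)$ is then an
$\alpha$-computable point of $\bigcap_nC_n(T)$. It gives an
$\alpha$-computable path of $T$, a contradiction.

(2) Let
\[
X=\{(\varepsilon,a)\in I\times I^{\mathbb N}:\ a_i\leq\varepsilon
\text{ for all } i\}.
\]
Player $i\in\mathbb N$ chooses $s_i\in I$ and receives
$-(\varepsilon s_i-a_i)^2$. In $\mathcal E_2$ each player can obtain $0$, by
$\MIV$. So the equilibria are the zeros of
\[
H(\varepsilon,a,s)=\sum_i2^{-i}|\varepsilon s_i-a_i|.
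\]
They are also the fixed points of the map
$s\mapsto((1-\varepsilon)s_i+a_i)_i$ of the Hilbert cube. It suffices to show
that in $\mathcal E_2$ the space $X$ does not force the existence of a zero.

Suppose that it does. Take $Y$ and $s^j$ from Lemma~\ref{model}(3), and write
$Y=\{(x,y):G(x,y)=y\}$ with $G\colon X\times I^N\to I^N$ continuous. Let
$\bar s^j$ consist of the first $N+1$ coordinates of $s^j$. The continuous maps
$I^N\to\mathbb R^{N+1}$ which omit the origin form a dense open set, as one
sees by piecewise linear approximation. Hence there is a continuous
$u\colon I^N\to I^{N+1}$ such that
\begin{equation}\label{avoid}
u(y)\neq\bar s^j(0,y)\quad\text{for all $y$ and all $j$.}
\end{equation}

For $0<\varepsilon\leq1$ put
$x_\varepsilon(y)=(\varepsilon,(\varepsilon u(y),0,0,\dots))\in X$. The
classical Brouwer theorem gives a point $y_\varepsilon$ with
$G(x_\varepsilon(y_\varepsilon),y_\varepsilon)=y_\varepsilon$. The pair
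$(x_\varepsilon(y_\varepsilon),y_\varepsilon)$ belongs to $Y$, and so
\[
\bar s^j(x_\varepsilon(y_\varepsilon),y_\varepsilon)=u(y_\varepsilon)
\]
for some $j$. Let $\varepsilon\to0$ along a sequence on which $j$ is constant
and $y_\varepsilon$ converges. The limit contradicts \eqref{avoid}.
\end{proof}

In the second example countable choice would give an equilibrium at once. Thus
the equivalent statements of Theorem~\ref{nash} do not imply countable choice.

\section{Concluding Remarks}

The following questions are not settled by our arguments.
\begin{enumerate}
\item The principle $\Z_1$ implies $\BFT_1$. It also implies weak K\"onig's
lemma for decidable trees, by the construction in the first example. Do these
two consequences together imply $\Z_1$ without countable choice?
\item Can three players be replaced by two in statement (1) of
Theorem~\ref{nash}, with the strategy sets still equal to $I$?
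\end{enumerate}

\appendix
\section{Proof of Lemma \ref{model}}\label{app}

We use the standard forcing semantics of sheaves on a site
\cite[Chapters III and VI]{mm}. Take a small category equivalent to that of
compact metrizable spaces and continuous maps. Say that a sieve on $X$
\emph{covers} if there are an $m$-tower $Y$ over $X$ and a finite closed cover
$Y=\bigcup_jY_j$ such that every projection $Y_j\to X$ belongs to the sieve.
The empty space is covered by the empty sieve.

This is a Grothendieck topology. The maximal sieve covers, and towers and
closed covers are stable under pullback. For transitivity, suppose that over
each $Y_j$ we have a tower with a finite closed cover. By Tietze's theorem,
extend its defining maps from $Y_j$ to the space $X\times I^N$ containing $Y$.
Append all these maps, with separate variables for each $j$, to the defining
maps of $Y$. We obtain one tower over $X$. It is a finite union of closed sets,
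each of which projects into one of the given closed pieces. Let $\mathcal E_m$
be the topos of sheaves for this topology.

A covering sieve on $X$ contains every map from the one-point space to $X$, and
$\bigsqcup_jY_j\to X$ is a quotient map. Therefore the continuous maps into any
fixed metrizable space form a sheaf. The natural numbers and the rationals of
$\mathcal E_m$ are the sheaves of locally constant functions.

Every continuous real function on $X$ defines a Dedekind cut over $X$.
Conversely, let $\zeta$ be a cut over $X$. Every covering sieve on the one-point
space contains the identity. So the restriction of $\zeta$ to a point $x$
determines an ordinary cut, that is, a real number $v(x)$. Let $q<q'$ be
rationals. There is a cover each of whose pieces forces $q<\zeta$ or
$\zeta<q'$. Taking images of the pieces, we write $X$ as a union of two closed
sets, with $v>q$ on the first and $v<q'$ on the second. Thus $v(x)<q$ implies
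$v<q'$ near $x$, and $v(x)>q'$ implies $v>q$ near $x$. Hence $v$ is continuous.

If $X$ forces $q<\zeta$, then $q<v$ everywhere. Conversely, suppose $q<v$
everywhere. By compactness there is a rational $q'>q$ with $q'<v$ everywhere. In
the cover just considered, the pieces which force $\zeta<q'$ are empty. So $X$
forces $q<\zeta$. The same holds for upper bounds, and after restriction along
any map into $X$. Thus $\zeta$ is the cut defined by $v$. Restriction to points
shows that the operations are pointwise. The order is pointwise by the
description of the cuts just obtained.

It follows that the internal cubes $I^k$ and $I^{\mathbb N}$ are represented by
the ordinary ones. By the Yoneda lemma, functions on such a cube $K$ over $X$
are the continuous functions on $X\times K$. They are uniformly continuous in
the topos because $X\times K$ is compact. This proves (1).

A map $I^m\to I^m$ over $X$ is a continuous map $G\colon X\times I^m\to I^m$.
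The tower $\{(x,y):G(x,y)=y\}$ covers $X$, and over it the coordinate $y$ is a
fixed point. This proves (2).

If $X$ forces the existence of a zero of $H$, then there are a tower $Y$, a
finite closed cover $Y=\bigcup_jY_j$, and continuous maps $s^j\colon Y_j\to K$
with $H(x,s^j(x,y))=0$. Extend each $s^j$ to $X\times I^N$ by Tietze's theorem.
This proves (3).

\end{document}
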